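# The Queue Method Without Induction: A Short Proof of the Regret Bound for Stochastic Delayed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Delayed Bandits (SDB) algorithm of Mandel, Liu, Brunskill, and Popović runs a black-box bandit algorithm under delay while letting an arbitrary heuristic guide the sampling. With $N$ arms and delays of at most $\tau_{max}$, it adds at most $N\tau_{max}$ to the expected regret under online updating, and at most $2N\tau_{max}$ under batch updating. We give a short, self-contained proof of both bounds. We draw a table of rewards in advance and hand out its entries in order of arrival. Both bounds then follow from one deterministic inequality, obtained by inspecting a single round for each arm.

## Introduction

A system that learns from its users must often act before its earlier actions have produced feedback. The queue method (Joulani, György, and Szepesvári 2013) adapts any stochastic bandit algorithm, called BASE, to this situation. It stores incoming rewards in one queue per arm and answers BASE's requests from the queues. Mandel et al. (2015) showed that the real pulls need not copy those requests. Their algorithm, SDB, lets a heuristic choose among the arms with a small backlog, and their main result (Theorem 2) bounds the extra regret independently of the horizon.

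Existing analyses of the queue method start from the delayed run and recover an undelayed run of BASE from it. One shows that the reordered rewards are still iid, and prolongs the run until BASE has taken enough steps. For SDB, one then bounds the backlog by induction, treating online and batch updating in turn.

In this paper we work in the opposite direction. We fix BASE's entire undelayed run first and build the delayed run from the same rewards. This gives each arm a quota: the number of times BASE pulls it, plus $\tau_{max}$. An arm that has reached its quota at the start of a round is not pulled in that round, and the theorem follows. There is no prolonged run, no induction on the backlog, and no separate argument for batches.

## Background

There are $N$ arms. Each pull of arm $i$ yields an independent reward from a distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. Let $\Delta_i=\max_j\mu_j-\mu_i$, and let $L_{i,T}$ count the pulls of arm $i$ in the first $T$ timesteps. The regret is $R_T=\sum_i\Delta_iL_{i,T}$. A superscript BASE denotes the same quantities for BASE run alone, without delay.

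Each reward *arrives* at most $\tau=\tau_{max}\ge1$ timesteps after its pull. Until then it is *in flight*, so at most $\tau$ rewards are in flight at any decision. Pulls are grouped into *rounds*, during which the sampling distribution is fixed. A round has at most $b$ pulls, where $b=1$ under *online updating* and $b=\tau$ under *batch updating*.

We collect all randomness other than the rewards into an independent *seed*, part of which is reserved for BASE's choices. The delays, the batch lengths, and the order of simultaneous arrivals may depend arbitrarily on the seed, the arms pulled, and the rewards that have arrived. They may not depend on reward values that have yet to arrive. This includes the model of Joulani et al., on which Mandel et al. build. We show below that the theorem is false if this restriction is simply dropped.

## Stochastic Delayed Bandits

A *queue-based algorithm* keeps an initially empty FIFO queue $Q[i]$ for each arm, together with the arm $I$ that BASE currently requests. Each round proceeds as follows.

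1. While $Q[I]$ is nonempty, remove its oldest reward, give it to BASE, and let $I$ be BASE's next request.
2. Choose a distribution $q$ over the arms.
3. Make the round's pulls according to $q$.
4. Append each arriving reward to its arm's queue.

The *backlog* $S_i$ is the number of rewards of arm $i$ that are queued or in flight. Let $B$ be the largest delay observed so far, with $B=1$ initially.

In step 2, SDB mixes BASE's distribution, with weight $\alpha\in(0,1]$, and that of an arbitrary algorithm HEURISTIC, which sees every arriving reward. It then moves probability between arms until $q_i\le\max(1-S_i/B,\,0)$ for all $i\ne I$. How the probability is moved will not matter. We use only that

$$
i\ne I\ \text{ and }\ q_i>0\quad\Longrightarrow\quad S_i<B\le\tau. \tag{1}
$$

Let $X=(X_{i,k})_{i\le N,\,k\ge1}$ be a table of independent variables $X_{i,k}\sim\nu_i$, independent of the seed. Since nothing depends on a reward before it arrives, we can wait until then to assign its value.

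**Lemma 1.** *For any algorithm, with or without delay, the law of the sequence of pulls is unchanged if the $k$-th reward to arrive from arm $i$ is given the value $X_{i,k}$.*

*Proof.* The usual model results if instead a pull of arm $i$ at time $t$ pays $X_{i,t}$. Fix the seed. Under both rules, the first $m$ arriving values determine, in the same way, the run up to the next arrival, including that arrival's arm $i$. Under both rules, each arrival reads a new entry of $X$, and an entry has no effect before it is read. So the event that the first $m$ values lie in a given set and a given entry is read next depends only on the other entries, and is independent of that entry. Hence the next value has conditional law $\nu_i$ under both rules. These conditional laws determine the law of the arriving values, and therefore of the pulls. ∎

We now run both the queue-based algorithm and BASE alone by the rule of Lemma 1, with the same table and seed. The queues are FIFO, so in both runs the $k$-th reward that BASE receives from arm $i$ is $X_{i,k}$. Therefore:

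> (P) BASE's requests inside the queue-based algorithm are a prefix of its pulls when run alone.

We number the two regret bounds as Mandel et al. do. The first is immediate, and the second does not use it.

**Theorem 1.** *Every queue-based algorithm satisfies $\mathbb E[R_T]\le\mathbb E[R_T^{\rm BASE}]+\sum_i\Delta_i\mathbb E[S_{i,T}]$, where $S_{i,T}$ is the backlog of arm $i$ after $T$ pulls.*

*Proof.* After $T$ pulls BASE has received at most $T$ rewards, so (P) gives $L_{i,T}-S_{i,T}\le L^{\rm BASE}_{i,T}$. Multiply by $\Delta_i$, sum, and take expectations. ∎

**Theorem 2.** *For every BASE, HEURISTIC, $\alpha$, and $T$, SDB satisfies*

$$
\mathbb E[R_T]\le\mathbb E[R_T^{\rm BASE}]+(\tau+b-1)\sum_{i=1}^N\Delta_i .
$$

*The last term is at most $N\tau_{max}$ under online updating and at most $2N\tau_{max}$ under batch updating.*

*Proof.* We show that every arm $i$ satisfies

$$
L_{i,T}\le L^{\rm BASE}_{i,T}+\tau+b-1. \tag{2}
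$$

This is clear if $L_{i,T}=0$. Otherwise, consider step 2 of the round containing the last pull of $i$ up to time $T$. At that moment arm $i$ has been pulled $C+S_i$ times, where $C$ counts its rewards already given to BASE. Fewer than $T$ pulls have been made in all, so BASE has made at most $T$ requests, including the unanswered request $I$. By (P), at most $L^{\rm BASE}_{i,T}$ of these are for arm $i$.

- If $i\ne I$, then $C\le L^{\rm BASE}_{i,T}$, and $S_i<\tau$ by (1).
- If $i=I$, then $C<L^{\rm BASE}_{i,T}$ because one request is unanswered, and $S_i\le\tau$ because $Q[I]$ is empty.

Either way, $C+S_i\le L^{\rm BASE}_{i,T}+\tau-1$. The round adds at most $b$ pulls, which proves (2). Multiply by $\Delta_i$, sum, and take expectations. The last assertion follows from $\Delta_i\le1$. ∎

This completes the proof of the main theorem. It allows $T$ to fall inside a batch, and it allows rewards to arrive after their batch has ended. The rest of this section records two consequences.

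**Heuristics** Inequality (2) holds on every sample path, and its right side does not involve HEURISTIC. Thus SDB also inherits BASE's tail bounds, whichever heuristic is used. For every $x$,

$$
\Pr\Big[R_T>x+(\tau+b-1)\sum_i\Delta_i\Big]\le\Pr\big[R_T^{\rm BASE}>x\big].
$$

**Incorporating Prior Data** Mandel et al. also let each queue $Q[i]$ start with a given number $M_i$ of independent samples from $\nu_i$. They initialize $B$ to the largest $M_i$, and enlarge $\tau$ if necessary so that every $M_i\le\tau$.

To cover this case, treat the prior samples as the first arrivals, and put $D=\sum_iM_i$ and $c=\tau+b-1$. In the proof of (2), BASE has now made at most $T+D$ requests, and $C+S_i$ includes the $M_i$ prior samples. We obtain $L_{i,T}+M_i\le L^{\rm BASE}_{i,T+D}+c$. This also holds for an arm that is never pulled, since $M_i\le c$. Hence

$$
R_T\le R^{\rm BASE}_{T+D}+\sum_i\Delta_i(c-M_i)\le \big(R_T^{\rm BASE}+D\big)+(Nc-D)=R_T^{\rm BASE}+Nc,
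$$

so the additive bounds $N\tau$ and $2N\tau$ remain valid.

## Reward-Dependent Delays

Mandel et al. describe the delay process as arbitrary. The following example shows that this cannot include arbitrary dependence on rewards in flight.

Arm 1 pays 0 or 1 with equal probability, and arm 2 always pays 0. BASE requests arm 1 once. It then requests arm 2 forever if it saw a 1, and arm 1 forever otherwise. Thus $\mathbb E[R_T^{\rm BASE}]=(T-1)/4$.

Run SDB with online updating and $\alpha=1$, so that it always pulls $I$. Give rewards of 1 a delay of one step, and rewards of 0 a delay of three steps. If the first pull pays 1, or the first pays 0 and the second pays 1, then BASE sees a 1 first and SDB pulls arm 2 from time 3 onward. This has probability $3/4$, so $\mathbb E[R_T]\ge 3(T-2)/8$. The excess regret is at least $(T-4)/8$, which is unbounded although $N\tau=6$.

The failure comes from one reward overtaking another. If each arm's rewards arrive in the order pulled, as when a batch is queued in order, no independence restriction is needed. In that case, apply Lemma 1 to SDB and the delay process regarded together as one undelayed algorithm. The $k$-th pull of arm $i$ then pays $X_{i,k}$ and is also its $k$-th arrival, so (P) and (2) hold as before.

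## Related Work

**Bandits with delay** The closest argument is the analysis by Joulani et al. (2013) of QPM-D, the queue-based algorithm that always pulls $I$. It consists of a lemma that the reordered rewards are iid (their Lemma 4), a count at the last pull of each arm (Lemma 5), and an extension of the run until BASE has been queried $T$ times (Theorem 6). The ideas of looking at the last pull and counting the unanswered request are theirs. Our Lemma 1 takes the place of their Lemma 4. Because it supplies the whole table in advance, the extension is unnecessary, and we never need to know that BASE's requests are eventually answered.

SDB and its regret bounds are due to Mandel et al. (2015). They split the regret into consumed and unconsumed samples, then bound the backlog inductively by $\tau$ for online updating and by $2\tau$ for batch updating. (We rely here on the outline in their published paper, and have not seen its online appendix.) Howson, Filippi, and Pike-Burke (2024) carry the queue method to cooperative bandits, again using a simulation lemma, proved by exchangeability, and a counting lemma. Lancewicki et al. (2021) study the bias caused by reward-dependent delays and design an algorithm for that setting.

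**Coupling through reward tables** A table indexed by arm and pull number is the standard reward-stack model (Lattimore and Szepesvári 2020, Section 4.6). Indexing it by arrival is an instance of the principle of deferred decisions (see Motwani and Raghavan 1995). Banerjee et al. (2022) use a sample-path coupling to analyze a meta-algorithm that replays historical data, in a setting without delay. We claim none of these devices as new. Our contribution is to combine them so that the analysis of SDB reduces to inequality (2).

## Conclusion

In this paper we proved the regret bounds for SDB by assigning reward values in order of arrival and examining one round per arm. The same inequality covers online and batch updating. It holds on every sample path, and it extends directly to prior data. Since the proof uses only property (1) of the sampling rule, it applies to any queue-based algorithm that avoids unrequested arms whose backlog has reached $\tau_{max}$.

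## References

Banerjee, S.; Sinclair, S. R.; Tambe, M.; Xu, L.; and Yu, C. L. 2022. Artificial replay: A meta-algorithm for harnessing historical data in bandits. *arXiv preprint arXiv:2210.00025*.

Howson, B.; Filippi, S.; and Pike-Burke, C. 2024. QuACK: A multipurpose queuing algorithm for cooperative $k$-armed bandits. *arXiv preprint arXiv:2410.23867*.

Joulani, P.; György, A.; and Szepesvári, C. 2013. Online learning under delayed feedback. In *Proceedings of the 30th International Conference on Machine Learning*, 1453–1461.

Lancewicki, T.; Segal, S.; Koren, T.; and Mansour, Y. 2021. Stochastic multi-armed bandits with unrestricted delay distributions. *arXiv preprint arXiv:2106.02436*.

Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2015. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. In *Proceedings of the Twenty-Ninth AAAI Conference on Artificial Intelligence*.

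Motwani, R., and Raghavan, P. 1995. *Randomized Algorithms*. Cambridge University Press.
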